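# THE PRICE OF WARNING FROM FAILURE-TIME FORECASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A failure-warning system usually predicts the time left before failure and then converts that prediction into warnings. When failures are counted as events, even an exact predictive distribution discards information that matters for the decision. We quantify this loss for one failure per trajectory, arbitrarily dependent finite-valued observations, and randomized policies. For every warning window, we find the exact worst-case frontier between missed events and false warnings. Two exact predicted probabilities keep both quantities within a factor $e/(e-1)$ of any causal policy, and the full failure-time distribution does not improve the frontier. For an unbounded window, where any warning by the deadline counts, we also find the exact frontier for event recall. At equal false positive rate, exact forecasts then guarantee a fraction $\gamma^\star\approx0.74$ of optimal recall, and no more. The constant comes from a delay equation, whereas a constant threshold on the failure probability guarantees at most $1-1/e$. For finite windows we prove a recall guarantee of $1-1/e$ and leave the sharp recall constant open. We also characterize the training targets that support a finite miss guarantee.

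## 1 INTRODUCTION

Binary horizon labels, graded labels, remaining-life regression, and survival likelihoods all ask a model to learn some feature of one object: the conditional distribution of the failure time. A separate rule then decides when to warn. The resulting system is judged by how many distinct failures it catches and how often it warns during safe operation.

Anonymous (2027) build such a system on frozen forecasters. They show that the ideal score for their graded target is an average of failure probabilities over horizons, and they leave its warning performance to experiments. This raises a question about the whole approach. If the prediction step were perfect, how close to optimal could the warnings be?

Perfect prediction is not enough. Two assets can have the same failure-time distribution although one will give a clear signal just before failing and the other will not. It is better to wait on the first and warn on the second. The observations may reveal which case holds, but the forecast does not.

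We compare policies that see only exact failure-time forecasts with policies that see all past observations. Our contributions are:

- The exact frontier between missed events and false warnings for every window length. A rule using two probabilities attains it, with an additive error when they are estimated (Theorem 1).
- The exact recall frontier for an unbounded window, with an explicit optimal rule and matching instances. Its value at equal false positive rate is $\gamma^\star\approx0.74$ (Theorem 2).
- A recall guarantee of $1-1/e$ for every window, and a proof that constant thresholds cannot beat this value for an unbounded window (Proposition 1).
- A necessary and sufficient condition on training targets for a finite miss guarantee. For finite windows of at least two steps, no single target meets it (Proposition 2).

## 2 RELATED WORK

**Early event prediction.** Temporal label smoothing (Yèche et al., 2023), silencing (Hyland et al., 2020), and prioritization of imminent risk (Yèche et al., 2024) are common tools for event-level warning. Koshizuka & Yaguchi (2026) compare prediction targets for tokamak disruptions and count any alarm by the deadline as a detection. These studies do not bound the gap to the best causal policy. Classical alarm theory shows that thresholding is optimal when each decision is scored separately (de Maré, 1980; Molchan, 1997), which corresponds to a window of one step.

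**Rent-or-buy problems.** The factor $e/(e-1)$ is known for ski rental (Karlin et al., 1994), for the Bahncard problem (Fleischer, 2001; Karlin et al., 2003), and for one purchase at a supermartingale price (Ma & Tzamos, 2023). The limiting curve in Theorem 1 also appears in ski rental with advice (Purohit et al., 2018; Bamas et al., 2020). Our Rule 1 adapts the primal–dual update of Buchbinder et al. (2007), and Rule 3 uses the exponential weights of Mehta et al. (2007). Classical lower bounds hide the future from the algorithm. Ours must hold when the policy receives a correct distribution of the failure time at every step.

**Information in optimal stopping.** Stopping values depend on the filtration as well as on the law of the payoff (Hoover & Keisler, 1984). Hobson & Neuberger (2016) show that an American option gains value from information outside the price filtration. We borrow their idea of using different hedges before and after exercise. They bound prices given European option quotes, while Theorem 2 gives a universal sharp comparison between two filtrations. To our knowledge, that comparison and its constant are new.

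## 3 PROBLEM FORMULATION

An *instance* is a finite probability space with observed histories $\mathcal F_1\subseteq\dots\subseteq\mathcal F_n$ and a *deadline* $D\in\{1,\dots,n,\infty\}$. If failure occurs at time $T$ and an intervention needs $\ell\ge1$ steps, then $D=T-\ell$. The value $D=\infty$ means no failure. No Markov or stationarity assumption is made.

Fix a window $H\in\{1,2,\dots,\infty\}$. A warning at time $t$ is *timely* if $t\le D<t+H$ and *false* if $D\ge t+H$. With $\ell=1$ and finite $H$, these are the definitions of Anonymous (2027). With $H=\infty$, a warning is false exactly when the asset does not fail.

A *policy* $A$ chooses warnings $A_t\in\{0,1\}$ from $\mathcal F_t$ and an independent random seed. Write

$$R(A)=\Pr(\text{some warning is timely}),\qquad M(A)=\Pr(D<\infty)-R(A),$$

and let $F(A)$ be the expected number of false warnings. Event recall and false positive rate (FPR) are $R$ and $F$ divided by quantities that do not depend on the policy.

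The *forecast* at time $t$ is the distribution $\pi_t(u)=\Pr(D=u\mid\mathcal F_t)$. A *forecast policy* uses only $\pi_1,\dots,\pi_t$ and its seed. It may be tuned to the instance, so this class includes any calibration, smoothing, or silencing of ideal risk scores.

A pair $(\alpha,\beta)$ is a *miss guarantee* for $H$ if, for every instance and every policy $A$, some forecast policy $B$ satisfies

$$M(B)\le\alpha M(A),\qquad F(B)\le\beta F(A).$$

A pair $(\gamma,\beta)$ is a *recall guarantee* if the same holds with $R(B)\ge\gamma R(A)$ as the first inequality. Miss guarantees are most informative when the best recall is close to one. Recall guarantees remain informative when it is small.

## 4 METHOD

Each rule has a false-warning price $\lambda>0$. Define

$$h_t=\pi_t(t),\qquad m_t=\Pr(t\le D<t+H\mid\mathcal F_t),\qquad c_t=\lambda\Pr(D\ge t+H\mid\mathcal F_t).$$

These are the probability that the deadline is now, the probability that a warning now is timely, and the expected cost of that warning.

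### 4.1 FROM INTENSITIES TO WARNINGS

Rules 1 and 3 produce adapted intensities $x_t\in[0,1]$, which we round by systematic sampling (Madow, 1949). Draw $U$ uniformly from $(0,1)$. Warn at time $t$ if $(\sum_{i<t}x_i,\sum_{i\le t}x_i]$ contains a point of $U+\mathbb Z$.

Let $X_t=\sum_{t-H<i\le t}x_i$. An interval of length $L$ contains such a point with probability $\min(1,L)$, so

$$R=\mathbb E\sum_t h_t\min(1,X_t),\qquad \lambda F=\mathbb E\sum_t c_tx_t.\tag{1}$$

### 4.2 CONTROLLING MISSED EVENTS

**Rule 1.** Fix $\alpha>1$ and put $X_t^-=\sum_{t-H<i<t}x_i$. Let $x_t$ be the largest $x\in[0,1-X_t^-]$ with

$$c_tx\le h_t\,(X_t^-+x+\alpha-1).\tag{2}$$

The rule spends on warnings in proportion to the deadline risk it is currently running.

### 4.3 CONTROLLING RECALL WITH AN UNBOUNDED WINDOW

Fix $d>0$ and put $\eta_1=e^{-(1+d)}$. Define functions $s$ and $\eta$ on $(0,1]$ by $s=0$ on $(\eta_1,1]$ and the delay equation

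$$\eta(z)=\eta_1\exp\Big(-\int_z^1(d+v)(1+s(v))\frac{dv}{v}\Big),\qquad s(\eta(z))=\frac1{d+z}.\tag{3}$$

Appendix C.1 shows that this determines a nonincreasing function $s$. Set

$$S(d)=\int_0^1s(y)\,dy.$$

**Rule 2.** Start at level $y_0=0$. Let $y_t$ be the largest $y\in[y_{t-1},1]$ with

$$\int_{y_{t-1}}^{y}\big[c_t-s(v)(m_t-c_t)\big]_+\frac{dv}{v}\le h_t.\tag{4}$$

Draw $Y\in(0,1)$ once, with density $(1+s)/(1+S(d))$. At the first time with $y_t\ge Y$, warn if $m_t\ge c_t$. Issue no other warning.

High failure odds make the integrand vanish and raise the level immediately. Otherwise the level rises as deadline risk accumulates. Equation (3) balances these two reasons to warn.

### 4.4 CONTROLLING RECALL WITH ANY WINDOW

**Rule 3.** Fix $\beta>0$ and let $\psi(X)=(1-e^{(X-1)/\beta})_+$. Write $X_{t,u}=\sum_{u-H<i\le t}x_i$ for the intensity covering deadline $u$ by time $t$. Let $x_t$ be the smallest $x\ge0$ with

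$$\sum_{t\le u<t+H}\pi_t(u)\,\psi(X_{t-1,u}+x)\le c_t.\tag{5}$$

The left side is a graded risk score whose weights depend on earlier warning intensities. Since $\psi(1)=0$, we have $x_t\le1$.

## 5 STATISTICAL PROPERTIES

We treat missed events first, then recall, then the choice of training targets. All proofs are in the appendices.

**Missed events and false warnings.** For $\alpha>1$, define

$$\beta_H(\alpha)=\alpha H\Big(1-(1-1/\alpha)^{1/H}\Big),\qquad \beta_\infty(\alpha)=\alpha\log\frac{\alpha}{\alpha-1}.$$

**Theorem 1 (Exact miss frontier).** *For every $H\le\infty$ and $\alpha>1$, the pair $(\alpha,\beta)$ is a miss guarantee if and only if $\beta\ge\beta_H(\alpha)$. Moreover, let $B$ be Rule 1 run with nonnegative adapted estimates $\hat h_t,\hat c_t$. Then every policy $A$ satisfies*

$$M(B)+\lambda F(B)\le\alpha M(A)+\beta_H(\alpha)\lambda F(A)+\alpha\sum_t\mathbb E\big(|\hat h_t-h_t|+|\hat c_t-c_t|\big).\tag{6}$$

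For finite $H\ge2$, the smallest common factor for misses and false warnings is therefore

$$\frac1{1-(1-1/H)^H}<\frac e{e-1}.$$

It is about $1.567$ for $H=30$. The upper bound uses only $h_t$ and $c_t$, while the lower bound allows the entire forecast history.

**Event recall.**

**Theorem 2 (Exact recall frontier for an unbounded window).** *Let $H=\infty$ and $d,\gamma>0$. The pair $(\gamma,(1+d)\gamma)$ is a recall guarantee if and only if $\gamma\le1/(1+S(d))$. If $B$ is Rule 2, then every policy $A$ satisfies*

$$(1+S(d))\big(R(B)-\lambda F(B)\big)\ge R(A)-(1+d)\lambda F(A).\tag{7}$$

*The equation $S(d)=d$ has a unique root $d^\star$, and the largest $\gamma$ for which $(\gamma,1)$ is a recall guarantee is*

$$\gamma^\star=\frac1{1+d^\star}\in(0.72,\,0.76).$$

*Every pair excluded above is also excluded for all sufficiently large finite $H$.*

Numerical integration of Equation (3) gives $d^\star\approx0.35$ and $\gamma^\star\approx0.74$. Thus a system with perfect failure-time forecasts and optimal tuning can still lose about a quarter of the recall available at its FPR. For an unbounded window it never needs to lose more.

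**Proposition 1 (Finite windows and thresholds).**

*(a) For every $H\le\infty$ and $\beta>0$, the pair $(\beta(1-e^{-1/\beta}),\beta)$ is a recall guarantee.*

*(b) Let $H=\infty$. Policies that first warn when $m_t$ reaches a time-constant threshold cannot guarantee more than $1-1/e$ of optimal recall at equal FPR. This holds even if the threshold is random and tuned to the instance.*

**What the head must learn.** Let $2\le H<\infty$ and $\ell=1$, and suppose failures are observed when they occur. A *target* is a function $q$ on $\{0,\dots,H-1,\infty\}$, evaluated at $D-t$, where $\infty$ stands for all values of at least $H$. Its ideal score on a running asset is $\mathbb E[q(D-t)\mid\mathcal F_t]$.

**Proposition 2 (Sufficient targets).** *In this setting, policies that use only the ideal scores of $q_1,\dots,q_r$ admit a miss guarantee with finite $\alpha,\beta$ if and only if*

$$\mathbf 1_{\{0\}},\ \mathbf 1_{\{\infty\}}\in\operatorname{span}(1,q_1,\dots,q_r).$$

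*When this holds, they attain the whole frontier of Theorem 1.*

The functions $1,\mathbf 1_{\{0\}},\mathbf 1_{\{\infty\}}$ are linearly independent, so no single binary or graded target suffices. A one-step binary label together with a full-horizon binary label does.

## 6 DISCUSSION

We have not found the sharp recall constant for finite windows. The best constant valid for all finite $H$ at equal FPR lies between $1-1/e$ and $\gamma^\star$.

The results concern population quantities. Only Theorem 1 accounts for estimation error, and none of the results controls pointwise precision. The lower bounds are worst-case statements and do not measure the loss on any benchmark. They apply to scores determined by failure-time forecasts. Losses that couple several times, such as the shape penalties of Anonymous (2027), may produce scores outside that class.

## 7 CONCLUSION

Exact failure-time forecasts are approximately sufficient for event-level warning. We determined the worst-case loss exactly for missed events at every window length, and for recall with an unbounded window. Improving these guarantees requires information beyond the failure-time distribution, such as when its uncertainty will be resolved.

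## A COMMON TOOLS

Stopping times take values in $\{1,\dots,n+1\}$, where $n+1$ means never. By conditioning on seeds, it suffices to prove linear inequalities for deterministic competitors.

### A.1 From prices to budgets

**Lemma 1.** *Fix an instance and numbers $a,b$. Suppose that for every $\lambda>0$ some forecast policy has $M+\lambda F\le a+\lambda b$. Then some forecast policy has $M\le a$ and $F\le b$. The same holds with $-R$ in place of $M$, and for policies restricted to given scores.*

*Proof.* There are finitely many deterministic policies, so the attainable pairs $(M,F)$ form a polytope. Suppose it misses the quadrant $\{M\le a,F\le b\}$. Then some linear functional with nonnegative coefficients is strictly larger on the polytope than at $(a,b)$. By compactness, both coefficients can be perturbed to be positive. This contradicts the hypothesis. □

### A.2 Building instances

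A *stream* is a finite probability space with law $Q$, filtrations $\mathcal G_t\subseteq\mathcal E_t$, and nonnegative $\mathcal G$-adapted masses $g_1,\dots,g_n$. Its remaining mass is

$$w_t=\mathbb E_Q\Big[\sum_{u\ge t}g_u\,\Big|\,\mathcal E_t\Big].$$

The stream is *matched* if $\mathbb E_Q[g_u\mid\mathcal E_t]$ is $\mathcal G_t$-measurable for all $u\ge t$.

**Lemma 2.** *A matched stream gives an instance and a constant $Z>0$ with the following properties for every $H\ge n$. Each deterministic forecast policy determines a $\mathcal G$-stopping time $\sigma$ with*

$$ZR=\mathbb E_Q\,w_\sigma,\qquad ZM=\mathbb E_Q\sum_{u<\sigma}g_u,\qquad ZF\ge Q(\sigma\le n).$$

*Each $\mathcal E$-stopping time determines a policy for which all three relations are equalities.*

*Proof.* Give $(\omega,D=\infty)$ probability $Q(\omega)/Z$ and $(\omega,D=u)$ probability $Q(\omega)g_u(\omega)/Z$, where $Z$ normalizes. Let $\mathcal F_t$ be generated by $\mathcal E_t$ and $\min(D,t)$. On $\{D\ge t\}$, Bayes' rule gives

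$$\pi_t(u)/\pi_t(\infty)=\mathbb E_Q[g_u\mid\mathcal E_t],\qquad t\le u\le n.$$

On that event, $\pi_1,\dots,\pi_t$ are therefore $\mathcal G_t$-measurable functions of $\omega$. Let $\sigma(\omega)$ be the first warning on $(\omega,\infty)$. Since $H\ge n$, deadline $u$ is caught exactly when $\sigma\le u$, and a warning is false exactly when $D=\infty$. The relations follow. For the last statement, warn once at the given stopping time. □

## B PROOF OF THEOREM 1

### B.1 The guarantee

Write $\beta_H=\beta_H(\alpha)$. Rule 1 keeps $X_t\le1$. Put $r_t=x_t/(X_t+\alpha-1)\in[0,1)$, with $x_t=r_t=0$ for $t>n$. By Equation (2), $\hat c_tr_t\le\hat h_t$, with equality when $X_t<1$. Hence

$$\hat h_t(1-X_t)+\hat c_tx_t=\alpha\,\hat c_tr_t.\tag{8}$$

Fix $t$. For $t\le u<t+H$, let $\tilde X_u=\sum_{i=t}^ux_i\le X_u$, with $\tilde X_{t-1}=0$. Then

$$1-r_u\ge\frac{\tilde X_{u-1}+\alpha-1}{\tilde X_u+\alpha-1},\qquad\text{so}\qquad\prod_{t\le u<t+H}(1-r_u)\ge\frac{\alpha-1}{\alpha}.$$

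The arithmetic–geometric mean inequality gives $\sum_{t\le u<t+H}r_u\le\beta_H/\alpha$. For $H=\infty$, use $r\le-\log(1-r)$ instead. Since $r_u$ is adapted and $\{D\ge u+H\}\subseteq\{D\ge t+H\}$,

$$\mathbb E\Big[\sum_{t\le u<t+H}c_ur_u\,\Big|\,\mathcal F_t\Big]=\lambda\,\mathbb E\Big[\sum_{t\le u<t+H}\mathbf 1\{D\ge u+H\}\,r_u\,\Big|\,\mathcal F_t\Big]\le\frac{\beta_H}{\alpha}c_t.\tag{9}$$

Let $N_u$ indicate that $A$ issues no warning in $(u-H,u]$, so that $M(A)=\mathbb E\sum_uh_uN_u$. Considering the two values of $N_u$ gives

$$\hat c_ur_u\le h_uN_u+c_ur_u\sum_{u-H<t\le u}A_t+(\hat h_u-h_u)_++(\hat c_u-c_u)_+.$$

By Equation (9), the first two terms have total expectation at most $M(A)+(\beta_H/\alpha)\lambda F(A)$. By Equations (1) and (8),

$$M(B)+\lambda F(B)\le\mathbb E\sum_u\big[\alpha\hat c_ur_u+(h_u-\hat h_u)_++(c_u-\hat c_u)_+\big].$$

Combining these bounds proves Equation (6). With exact inputs, Lemma 1 gives the miss guarantee.

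### B.2 Optimality

Let $H$ be finite, $n=H$, and $q=1-(1-1/\alpha)^{1/H}$. Put $\bar g_u=q$ for $u<H$ and $\bar g_H=1$.

Let $I\in\{1,\dots,H\}$ satisfy $Q(I\ge j)=(1-q)^{j-1}$, and let $\xi_u$ be independent Bernoulli$(\varepsilon)$ variables. The filtration $\mathcal E$ reveals $I$ at time 1 and $\xi_u$ at time $u$. Define

$$g_u=\begin{cases}\bar g_u,&u\le I,\\ \bar g_u\,\xi_u/\varepsilon,&u>I.\end{cases}$$

After time $I$, the same expected risk arrives in rare bursts that are visible in time to warn. We have $\mathbb E_Q[g_u\mid\mathcal E_t]=\bar g_u$ for $u>t$, so the stream is matched for the natural filtration $\mathcal G$ of $g$.

Let a $\mathcal G$-stopping time take the value $j$ on the sequence $\bar g$. It equals $j$ on $\{I\ge j\}$, and it exceeds $u$ on $\{I\ge u\}$ for each $u<j$. By Lemma 2,

$$Z(M+F)\ge\sum_{u<j}\bar g_u(1-q)^{u-1}+(1-q)^{j-1}\mathbf 1\{j\le H\}=1.$$

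So every forecast policy has $Z(M+F)\ge1$.

Let $A$ warn at time 1 if $I=H$, and otherwise at the first $u>I$ with $\xi_u=1$. With $p=(1-q)^{H-1}$,

$$ZM(A)=1-p\big(1+(H-1)q\big),\qquad ZF(A)\le p+H\varepsilon.$$

Since $\beta_H=\alpha Hq$, we get $\alpha ZM(A)+\beta_Hp=\alpha(1-(1-q)^H)=1$. For $0\le\beta<\beta_H$ and small $\varepsilon$, it follows that $Z(\alpha M(A)+\beta F(A))<1$. Thus $(\alpha,\beta)$ is not a guarantee.

The same instances apply to $H=\infty$, and $\beta_n(\alpha)\to\beta_\infty(\alpha)$. □

## C PROOF OF THEOREM 2

### C.1 The delay equation

Put $\eta_0=1$ and $\eta_{j+1}=\eta(\eta_j)$. Knowing $s$ on $(\eta_j,1]$ determines $\eta$ on $[\eta_j,1]$, and hence $s$ on $[\eta_{j+1},1]$. The function $\eta$ is continuous and strictly increasing, so the $\eta_j$ decrease strictly. Also,

$$\log\frac{\eta_j}{\eta_{j+1}}=\int_{\eta_j}^{\eta_{j-1}}(d+v)(1+s(v))\frac{dv}v.$$

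Suppose $\eta_j\downarrow\eta_\infty>0$. Then $(d+v)(1+s(v))\to1+d+\eta_\infty>1$ as $v\downarrow\eta_\infty$. The logarithmic gaps would eventually increase, which contradicts convergence. Hence $\eta_j\downarrow0$.

It follows that $\eta$ maps $(0,1]$ bijectively onto $(0,\eta_1]$ and that $\eta(z)<z$. The function $s$ is nonincreasing, is continuous except at $\eta_1$, and satisfies $s(0+)=1/d$.

Let $\mu(y)=\exp\int_y^1s(v)\,dv/v$. Then

$$\mu(\eta(z))=\frac{\mu(z)}z,\qquad\int_{\eta(z)}^z\mu(v)\frac{dv}v=(d+z)\,\mu(\eta(z)).\tag{10}$$

Both identities hold at $z=1$. In the first, both sides have logarithmic derivative $-(1+s(z))/z$. In the second, both sides then have derivative $\mu(\eta)(1-\eta'/\eta)$.

For $\eta(z)\le y\le z$, define

$$a_z(y)=\frac{z\,\mu(y)}{\mu(z)},\qquad k_z(y)=\frac1{\mu(y)}\int_y^z\mu(v)\frac{dv}v.$$

With primes now denoting derivatives in $y$,

$$ya_z'=-sa_z,\qquad yk_z'=sk_z-1.\tag{11}$$

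By Equation (10), $(a_z,k_z)$ equals $(1,d+z)$ at $y=\eta(z)$ and $(z,0)$ at $y=z$.

Let $\bar z(y)$ be the largest $z\le1$ with $\eta(z)\le y$. If $y\le\eta_1$, then $k_z(y)\le k_{\bar z(y)}(y)=1/s(y)$. Otherwise $s(y)=0$. In both cases,

$$s(y)k_z(y)\le1.\tag{12}$$

### C.2 The guarantee

For $m,c\ge0$, put $b_z=a_z(1+k_z)-z$ and

$$L_z(y;m,c)=(a_z(y)-y)\,m-b_z(y)\,c.$$

Equation (11) gives $yb_z'=-(1+s)a_z$. Since $b_z(z)=0$, we have $b_z\ge0$. Define

$$W(y,m,c)=\max_{y\le z\le\bar z(y)}L_z(y;m,c)\quad(y>0),\qquad W(0,m,c)=(m-(1+d)c)_+.$$

The function $W$ is convex in $(m,c)$ and continuous for $y>0$. It is nonnegative because $L_y(y;m,c)=0$. It vanishes when $y=1$ or $m=0$.

**Lemma 3.** *We have $W(y,m,c)\ge(1-y)m-(1+d)c$. Equality holds if $y>0$ and $s(y)(m-c)>c$.*

*Proof.* The case $y=0$ is immediate. For $y>0$, take $z=\bar z(y)$, so that $a_z(y)=1$. Then $b_z(y)=1+d$ if $y\le\eta_1$, and $b_z(y)=\log(1/y)\le1+d$ otherwise. This proves the inequality.

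Next, $\partial_zk_z=1/a_z$, so $\partial_zL_z=(\partial_za_z)(m-c-ck_z)$, where $\partial_za_z>0$. If $s(y)(m-c)>c$, then $y\le\eta_1$ and Equation (12) makes this derivative nonnegative. The maximum is then attained at $\bar z(y)$. □

**Lemma 4.** *Let $0\le h\le m$, and let Equation (4) with inputs $(h,m,c)$ move the level from $y$ to $y^+$. Then*

$$W(y,m,c)\le(m-c)_+\int_y^{y^+}(1+s(v))\,dv+W(y^+,m-h,c).$$

*Proof.* If $y=0$ and $m\le(1+d)c$, the left side is zero. Exclude this case, and put

$$\rho(v)=[c-s(v)(m-c)]_+,\qquad m(v)=m-\int_y^v\rho(u)\frac{du}u.$$

If $y=0$, then $\rho$ vanishes near zero, so the integral is always finite. Either $m(y^+)=m-h$ or $y^+=1$. In both cases $f(v)=W(v,m(v),c)$ satisfies $f(y^+)=W(y^+,m-h,c)$.

The function $f$ is continuous on $[y,y^+]$, by Lemma 3 when the endpoint is zero. It therefore suffices to show that its lower right derivative is at least $-(1+s(v))(m-c)_+$ at each interior point $v\ne\eta_1$.

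Put $\tilde\rho=c-s(v)(m(v)-c)$. Since $m(v)\le m$,

$$\rho(v)\le\tilde\rho_+,\qquad\tilde\rho-m(v)=-(1+s(v))(m(v)-c)\ge-(1+s(v))(m-c)_+.\tag{13}$$

There are three cases.

1. If $f(v)=0$, the lower right derivative is nonnegative because $f\ge0$.

2. If $\tilde\rho<0$, then $\rho(v)=0$. By Lemma 3, the function $u\mapsto(1-u)m(u)-(1+d)c$ lies below $f$ and touches it at $v$. Its derivative there is $-m(v)\ge\tilde\rho-m(v)$.

3. If $\tilde\rho\ge0$ and $f(v)>0$, a maximizer $z$ exceeds $v$ and remains admissible just to the right of $v$. Write $a=a_z(v)\ge z>v$. The derivative of $u\mapsto L_z(u;m(u),c)$ at $v$ is
$$\frac av\,\tilde\rho-m(v)-\Big(\frac av-1\Big)\rho(v)\ge\tilde\rho-m(v).$$

Equation (13) completes the last two cases. □

Now let $\tau$ be the first warning of $A$. Put $m_{n+1}=0$ and $c_{n+1}=c_n$. Since $H=\infty$,

$$\mathbb E[m_{t+1}\mid\mathcal F_t]=m_t-h_t,\qquad\mathbb E[c_{t+1}\mid\mathcal F_t]=c_t.$$

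Let $G_t=(m_t-c_t)_+\int_{y_{t-1}}^{y_t}(1+s)\,dv$. Averaging over $Y$ shows that the left side of Equation (7) equals $\mathbb E\sum_tG_t$. We split this sum at $\tau$.

*Before $\tau$.* Let $\rho_t$ be the function $\rho$ for the inputs at time $t$. We have $(1+s)(m_t-c_t)\ge m_t-\rho_t$, and Equation (4) gives $\int_{y_{t-1}}^{y_t}\rho_t\,dv\le y_th_t$. Thus

$$G_t\ge y_t(m_t-h_t)-y_{t-1}m_t=\mathbb E[y_tm_{t+1}\mid\mathcal F_t]-y_{t-1}m_t.$$

Since $\{t<\tau\}\in\mathcal F_t$, telescoping gives $\mathbb E\sum_{t<\tau}G_t\ge\mathbb E[y_{\tau-1}m_\tau]$.

*From $\tau$ onward.* Lemma 4 and Jensen's inequality give

$$W(y_{t-1},m_t,c_t)\le G_t+\mathbb E[W(y_t,m_{t+1},c_{t+1})\mid\mathcal F_t].$$

The terminal value of $W$ is zero. Telescoping and applying Lemma 3,

$$\mathbb E\sum_{t\ge\tau}G_t\ge\mathbb E\big[\big((1-y_{\tau-1})m_\tau-(1+d)c_\tau\big)\mathbf 1\{\tau\le n\}\big].$$

Add the two bounds and use $\mathbb Em_\tau=R(A)$ and $\mathbb E[c_\tau\mathbf 1\{\tau\le n\}]\le\lambda F(A)$. This proves Equation (7). Lemma 1 gives the guarantee at $\gamma=1/(1+S(d))$. Mixing with the policy that never warns gives smaller $\gamma$.

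### C.3 Optimality

We first build streams that hide information from the total remaining mass. We then change their timing so that the full forecast hides it too.

Call a stream *weakly matched* if $w$ is $\mathcal G$-adapted. Define

$$V_{\mathcal G}=\max_\sigma\mathbb E_Q(w_\sigma-1)_+,\qquad V_{\mathcal E}=\max_\tau\mathbb E_Q(w_\tau-1-d)_+,$$

over stopping times of the respective filtrations. A weakly matched stream has *level* $\kappa>0$ if $w_1=1+\kappa$ and $V_{\mathcal G}\le\kappa$. Let $J(\kappa)\in[0,1+\kappa]$ be the supremum of $V_{\mathcal E}$ over such streams. A one-step stream gives $J(\kappa)\ge\kappa-d$. Put $\theta(y)=\int_y^1s(v)\,dv$.

**Lemma 5.** *For $0<z\le1$,*

$$J(d+z)\ge(d+z)\big(1+\theta(\eta(z))\big)+\eta(z).\tag{14}$$

*Proof.* Fix $z_0\in(0,1]$. Let $\Delta<\infty$ be the supremum over $z\in[z_0,1]$ of the positive part of the right side minus the left side. We show that $\Delta=0$.

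Fix such a $z$ and write $\eta=\eta(z)$, $a=a_z$, and $k=k_z$. On $[\eta,z]$, put $p(y)=\eta\,a(y)/y$. Then $p(\eta)=1$ and $p(z)=\eta$. By Equations (11) and (12), $k$ is nonincreasing and

$$-p'=\frac{p(1+s)}y,\qquad-(pk)'=\frac{p(1+k)}y.\tag{15}$$

*Construction.* Take a partition $\eta=v_0<\dots<v_N=z$ and a number $K\ge1+d$. Write $p_j=p(v_j)$ and $k_j=k(v_j)$. Let $\kappa_j=1/s(v_j)$ if $v_j\le\eta_1$, and $\kappa_j=K$ otherwise. Then $\kappa_j\ge d+z\ge k_j$, and $1/\kappa_j\ge s$ on $[v_j,v_{j+1}]$.

Draw $I\in\{0,\dots,N\}$ with $Q(I\ge j)=p_j$, and reveal it to $\mathcal E$ at time 1. The stream proceeds as follows.

- On $\{I\ge j\}$, it is at node $j$ at time $j+1$. There $g=k_j-k_{j+1}$ if $j<N$. At node $N$, $g=1$ and the stream ends.
- If $I=j<N$, it exits at the next step. With probability $(1+k_{j+1})/(1+\kappa_j)$ it starts an independent stream of level $\kappa_j$. Otherwise it ends.

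Ended streams are padded with zeros. The filtration $\mathcal G$ learns of an exit only when it happens. Both filtrations then learn its outcome and follow the corresponding filtrations of the new stream. Backward induction shows that $w=1+k_j$ at node $j$, whatever the value of $I$. The stream is therefore weakly matched.

*The less informed value.* The stream attached after node $j$ is entered with probability

$$q_j=(p_j-p_{j+1})\frac{1+k_{j+1}}{1+\kappa_j},\qquad\text{so}\qquad\sum_{j<N}q_j\le1-\eta.$$

By Equation (15),

$$q_j\kappa_j\le\int_{v_j}^{v_{j+1}}(-p')\frac{1+k}{1+s}\,dy=p_jk_j-p_{j+1}k_{j+1}.$$

Stopping at node $j$ contributes $p_jk_j$ to the $\mathcal G$-value. By backward induction from $k_N=0$, continuing contributes at most $p_{j+1}k_{j+1}+q_j\kappa_j\le p_jk_j$. Hence the stream has level $k_0=d+z$.

*The informed value.* An $\mathcal E$-stopping time can stop immediately when $I=N$, and otherwise act optimally in the attached stream. Taking suprema over the attached streams gives

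$$J(d+z)\ge\eta z+\sum_{j<N}q_jJ(\kappa_j).$$

If $v_j\le\eta_1$, then $v_j=\eta(z')$ and $\kappa_j=d+z'$ for some $z'\ge z$. By the definition of $\Delta$,

$$\frac{J(\kappa_j)+\Delta}{1+\kappa_j}\ge\frac{1+\theta(v_j)+v_js(v_j)}{1+s(v_j)}.$$

If $v_j>\eta_1$, the right side equals one and the left side is at least $(K-d)/(1+K)$. Let $K\to\infty$ and then refine the partition. The integrands are bounded with at most one discontinuity, so Equation (15) yields

$$J(d+z)\ge\eta z+\int_\eta^z\frac{p(1+k)}y\,(1+\theta+ys)\,dy-(1-\eta)\Delta.$$

Integrate the terms containing $1+\theta$ by parts, using Equation (15) and $\theta'=-s$. The integral becomes

$$(d+z)(1+\theta(\eta))+\int_\eta^zps\,dy=(d+z)(1+\theta(\eta))+\eta(1-z),$$

because $ps=-\eta a'$. Thus Equation (14) holds up to an error of $(1-\eta)\Delta$. Taking the supremum over $z$ gives $\Delta\le(1-\eta(z_0))\Delta$, so $\Delta=0$. □

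Suppose $\gamma(1+S(d))>1$. As $z\downarrow0$, we have $\theta(\eta(z))\to S(d)$. Lemma 5 therefore supplies a weakly matched stream with

$$\gamma V_{\mathcal E}>V_{\mathcal G}.\tag{16}$$

**Lemma 6.** *Some matched stream also satisfies Equation (16).*

*Proof.* Put $f_t=(w_t-g_t)/w_t$ and $\zeta_{t+1}=w_{t+1}/(w_t-g_t)$, with each ratio set to one if its denominator is zero. Both sequences are $\mathcal G$-adapted, $w_{t+1}=w_tf_t\zeta_{t+1}$, and $\mathbb E_Q[\zeta_{t+1}\mid\mathcal E_t]=1$.

For $\delta\in(0,1)$, let $N_t$ be the least positive integer with $(1-\delta)^{N_t}\le\max(f_t,\delta)$. Replace time $t$ by a block of $N_t$ steps during which the filtrations stay at $\mathcal G_t$ and $\mathcal E_t$. This is a valid time change because $N_t$ is $\mathcal G_t$-measurable. Extend the last block so that all paths have equal length.

Start $\tilde w$ at $w_1$. Multiply it by $1-\delta$ after each step, and also by $\zeta_{t+1}$ on entering block $t+1$. Set $\tilde g=\delta\tilde w$, except that $\tilde g=\tilde w$ at the final step.

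At every step, the conditional mean of the next $\tilde w$ is $1-\delta$ times the current one. Hence $\tilde w$ is the remaining mass of $\tilde g$, and the conditional mean of each future $\tilde g$ is a deterministic multiple of the current $\tilde w$. The new stream is matched.

Within a block, $\tilde w$ does not increase and no information arrives. Both stopping problems can therefore be restricted to block starts. As $\delta\to0$, we have $(1-\delta)^{N_t}\to f_t$, so the value at the start of block $t$ tends to $w_t$ on each of finitely many paths. Both stopping values converge, and the strict inequality persists for small $\delta$. □

Apply Lemma 2 to this stream. Every forecast policy has $Z(R-F)\le V_{\mathcal G}$, while some policy $A$ has $Z(R(A)-(1+d)F(A))=V_{\mathcal E}$. A recall guarantee $(\gamma,(1+d)\gamma)$ would imply $V_{\mathcal G}\ge\gamma V_{\mathcal E}$, contradicting Equation (16). The argument applies to every $H$ at least the length of the stream.

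### C.4 The constant at equal FPR

Recall guarantees are preserved by mixing and by increasing $\beta$. The second fact shows that $S$ is nonincreasing.

For convexity, take $d_1,d_2>0$ and weights $\omega_1,\omega_2\ge0$ summing to one. Mix the guarantees $(1,1+d_i)/(1+S(d_i))$ with weights proportional to $\omega_i(1+S(d_i))$. The characterization just proved gives $S(\sum\omega_id_i)\le\sum\omega_iS(d_i)$. Thus $S$ is convex and continuous on $(0,\infty)$.

Since $S>0$, the equation $S(d)=d$ has exactly one root $d^\star$. The pair $(1/(1+d),1)$ is a guarantee exactly when $S(d)\le d$, that is, when $d\ge d^\star$.

On $[\eta_1,1]$, Equation (3) gives $\eta(z)=\eta_1e^{z-1}z^d$. In particular, $\eta_2=\eta_1^{1+d}e^{\eta_1-1}$. Substituting $y=\eta(z)$ on $[\eta_2,\eta_1]$ and bounding $s$ on $(0,\eta_2]$ gives

$$\frac{\eta_2}{d+\eta_1}\le S(d)-\eta_1\int_{\eta_1}^1e^{z-1}z^{d-1}\,dz\le\frac{\eta_2}d.$$

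Expanding $e^z$ in the integral gives $S(0.32)>0.33$ and $S(0.38)<0.37$. Hence $0.32<d^\star<0.38$ and $0.72<\gamma^\star<0.76$. □

## D PROOFS OF THE PROPOSITIONS

### D.1 Proposition 1(a)

Let $B$ be Rule 3 and $\gamma=\beta(1-e^{-1/\beta})$. Put $\varphi(X)=\int_0^X\psi$ and $\chi(X)=\min(1,X)-\varphi(X)\ge0$. Direct integration gives $\chi+\beta\psi=\gamma$.

By the minimality of $x_t$ in Equation (5),

$$c_tx_t\le\sum_{t\le u<t+H}\pi_t(u)\big[\varphi(X_{t,u})-\varphi(X_{t-1,u})\big].$$

Each bracket is $\mathcal F_t$-measurable, so $\pi_t(u)$ may be replaced by $\mathbf 1\{D=u\}$ in expectation. Summing over $t$ gives $\lambda F(B)\le\mathbb E[\varphi(X_D);D<\infty]$. By Equation (1),

$$R(B)-\lambda F(B)\ge\mathbb E[\chi(X_D);D<\infty].$$

If $A$ warns in time at $t$, then $\gamma=\chi(X_D)+\beta\psi(X_D)\le\chi(X_D)+\beta\psi(X_{t,D})$. Therefore

$$\gamma R(A)\le\mathbb E[\chi(X_D);D<\infty]+\beta\,\mathbb E\sum_tA_t\sum_{t\le u<t+H}\pi_t(u)\psi(X_{t,u}).$$

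By Equation (5), the right side is at most $R(B)-\lambda F(B)+\beta\lambda F(A)$. Lemma 1 completes the proof. □

### D.2 Proposition 1(b)

Put $d=1/(e-1)$, $k_j=d+j\delta$, and $p_j=d/k_j$ for $0\le j\le N$. Build a stream with $\mathcal G=\mathcal E$ that reaches node $j$ with probability $p_j$ and has $w=1+k_j$ there. At node $N$, set $g=w$.

At node $j<N$, set $g=0$. With unconditional probability $(p_j-p_{j+1})/(1+k_j)$, the stream moves to a terminal side node with $g=w=1+k_j$. Otherwise it moves to node $j+1$ or ends. The stated remaining masses are consistent because $p_j(1+k_j)=p_j+d$.

In the instance of Lemma 2, $m_t=w_t/(1+w_t)$ on $\{D\ge t\}$. A constant threshold is first reached at a fixed node $j$ or never. Thus every threshold policy has $Z(R-F)\le d$, since $p_jk_j=d$.

Let $A$ warn at the side nodes and at node $N$. It catches every failure, so $ZR(A)=1+d$. As $\delta\to0$ and $N\delta\to\infty$,

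$$ZF(A)=p_N+\sum_{j<N}\frac{p_j-p_{j+1}}{1+k_j}\longrightarrow\int_d^\infty\frac{d}{k^2(1+k)}\,dk=1-d\log(1+1/d)=1-d.$$

A threshold policy with $R\ge\gamma R(A)$ and $F\le F(A)$ in all these instances would force $\gamma(1+d)-(1-d)\le d$. Hence $\gamma\le1/(1+d)=1-1/e$. □

### D.3 Proposition 2

If both indicators lie in the span, the scores determine $h_t$ and $c_t$ on a running asset. Equation (6) and Lemma 1 then give the frontier.

Otherwise, there is a signed vector $\nu$ orthogonal to $1,q_1,\dots,q_r$ with $\nu(0)>0$ or $\nu(\infty)>0$. Scale it so that its positive and negative parts $\nu^\pm$ are probability vectors. Take $n=H$. At time 1, reveal a type that is $+$ with probability $\varepsilon$ and $-$ otherwise. At time 2, reveal $D$.

In both cases below, the two types have the same scores at time 1. A score policy therefore warns at that time with a probability $b$ that is independent of the type and of $D$. The comparison policy $A$ warns at time 2 exactly when $2\le D<\infty$.

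If $\nu(0)>0$, give $D-1$ the conditional laws $(\nu^\pm+\delta_\infty)/2$. Let $A$ warn at time 1 on type $+$. Then $M(A)=0$ and $F(A)\le\varepsilon$. A score policy with $M=0$ needs $b=1$, and so has $F\ge1/2$.

If $\nu(\infty)>0$, use the laws $(\nu^\pm+\delta_0)/2$. Let $A$ warn at time 1 on type $-$. Then $F(A)=0$ and $M(A)\le\varepsilon$. A score policy with $F=0$ needs $b=0$, and so has $M\ge1/2$.

Letting $\varepsilon\to0$ excludes every finite pair $(\alpha,\beta)$. □
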